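\documentclass[12pt,a4paper]{article}
\usepackage{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newcommand{\LR}{\mathit{L\mskip-1muR}}
\newcommand{\half}{\tfrac12}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\R}{\mathbb{R}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\title{On the likelihood ratio guaranteed by a sequential significance test}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A test that stops when a likelihood ratio reaches $1/\alpha$ has size at most
$\alpha$. We prove converses, in which a test of size $\alpha$ is given and a
prior distribution for the parameter has to be found. For Bernoulli trials
monitored against an \emph{arbitrary} one-sided boundary, there is a single
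prior whose likelihood ratio, at every rejection, falls short of the maximal
likelihood ratio by no more than the ratio of $\alpha$ to the nominal $p$-value
(counted without ties). This cannot be improved by any constant factor. If the
continuation region is convex, there is a single prior whose likelihood ratio
is at least a constant times $1/\alpha$ at every rejection, whatever the sample
size. For Brownian motion in $\R^d$ the constant is $e^{-d/2}$, and a loss
exponential in $d$ is unavoidable. In one dimension, for instance, every convex
test of size $0.05$ guarantees a likelihood ratio of at least $12$, more than a
fixed-sample $p$-value of $0.05$ can give for any alternative.
\end{abstract}

\medskip\noindent
\textit{Key words and phrases}: $p$-value; likelihood ratio; optional stopping;
method of mixtures; boundary crossing; evidential value.

\section{Introduction}
\label{s: intro}

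A small $p$-value need not come with a large likelihood ratio.
\cite{kager2024}, building on \cite{edwards1963}, made this precise for coin
tossing. At a fixed sample size, an outcome $u$ standard deviations from the
null mean gives no alternative a likelihood ratio much above $e^{u^2/2}$. Under
mild conditions a two-sided $p$-value of $0.05$ is therefore worth at most
$7.5$. For the uniform alternative the ratio is smaller by a factor of order
$\sqrt n$, and they argue that tossing until a $c$-sigma deviation appears will
rarely make it large.

These results concern a single look at the data, and one particular stopping
rule. They lead to a general question. Suppose that an experimenter follows some
stopping rule whose true probability of a false rejection is $\alpha$. How much
evidence, measured by a likelihood ratio, does a rejection guarantee?

We first fix the terminology. An \emph{alternative} is a probability
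distribution for the unknown parameter, and we say \emph{likelihood ratio} also
when the parameter has been integrated out. A \emph{design} is the set of
outcomes at which the experimenter stops and rejects. The alternative may depend
on the design, but not on the data. This matters, since a ratio maximized after
the data have been seen is biased against the null hypothesis.

One half of the answer is classical. By the inequality of \cite{ville1939}, no
alternative can guarantee more than $1/\alpha$. The method of mixtures
\citep{robbins1970} starts from an alternative and takes a level set of its
likelihood ratio as the boundary. For Brownian motion the bound $1/\alpha$ is
then attained \citep{robbinssiegmund1970}. But such boundaries are very special.
Recognizing them is, up to time inversion, the inverse problem for the method of
images of \cite{lerche1986}, for which \cite{christensen2024} give sufficient
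conditions and a numerical scheme.

Less is known when the design comes first. \cite{johnson2013} matches
fixed-sample tests with likelihood ratio tests. \cite{sasai2019} construct
priors for the upper functions in the law of the iterated logarithm.
\cite{howard2021} bound the probability of crossing a given concave boundary by
combining linear boundaries. Finally, every test can be matched by a nonnegative
martingale, namely the conditional probability of rejection divided by $\alpha$;
see \cite{ramdas2020} and \cite{holmes2026}. That martingale is in general not
the likelihood ratio of any hypothesis about the parameter, so it does not
answer our question.

In this article we supply the other half of the answer. An arbitrary one-sided
design loses, relative to $1/\alpha$, at most a factor of order $u$, which is
what a single look loses. A convex design loses only a constant factor. The
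alternative that achieves this is simple: in essence it is the null distribution
of the parameter estimate at the last significant look. To our knowledge the four
theorems below are new. The use of a last-exit distribution is borrowed from
potential theory \citep{chung1973}, and the smoothed prior in the proof of
Theorem~\ref{thm: convex coin} resembles the expected-posterior priors of
\cite{perez2002}.

Section~\ref{s: results} states the results, Section~\ref{s: proofs} contains
the proofs, and Section~\ref{s: discussion} discusses what they mean for the
interpretation of significance tests.

\section{Main results}
\label{s: results}

\subsection{Arbitrary boundaries}
\label{s: arbitrary}

Let $S_n$ be the number of heads in $n$ tosses of a coin with success
probability $\theta$, and let $P_\theta$ be the corresponding law. The null
hypothesis is $\theta=\theta_0$ with $\theta_0\in(0,1)$, and we write $P$ for
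$P_{\theta_0}$. An \emph{outcome} is a pair of integers $(n,k)$ with $n\geq1$
and $0\leq k\leq n$. For an alternative $\mu$ on $[0,1]$, put
\[
 \LR_\theta(n,k)=\Bigl(\frac{\theta}{\theta_0}\Bigr)^{k}
 \Bigl(\frac{1-\theta}{1-\theta_0}\Bigr)^{n-k},\qquad
 \LR_\mu(n,k)=\int\LR_\theta(n,k)\,\mu(d\theta).
\]
Write $D(\eta,\theta)=\eta\ln\frac\eta\theta+(1-\eta)\ln\frac{1-\eta}{1-\theta}$.
The maximal likelihood ratio is $\Lambda(n,k)=e^{nD(k/n,\theta_0)}$, and
\begin{equation}
 \label{kernel}
 \LR_\theta(n,k)=\Lambda(n,k)\,e^{-nD(k/n,\theta)}.
\end{equation}

A design is a nonempty set $R$ of outcomes, and its \emph{size} is
\[
 \alpha=P\bigl((n,S_n)\in R\text{ for some }n\bigr).
\]
Since $\LR_\mu(n,S_n)$ is a nonnegative martingale under $P$, Ville's inequality
gives
\begin{equation}
 \label{Ville}
 \inf_{z\in R}\LR_\mu(z)\leq\frac1\alpha\qquad\text{for every }\mu.
\end{equation}
A converse needs some assumption on $R$. Indeed, rejecting a fair coin when
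$S_{2n}=n$, for one large $n$, has a small size, but no alternative has a
likelihood ratio above $1$ at that outcome.

Our first result assumes only that the design rejects for large counts. The
times of the looks and the thresholds are unrestricted. For $k\geq n\theta_0$,
define the nominal $p$-value by
\[
 p(n,k)=\max\bigl\{P(S_n>k),\ \half P(S_n\geq k)\bigr\}.
\]
In the range of the normal approximation this is asymptotic to the usual
one-sided $p$-value, and it is never less than half of that value.

\begin{theorem}
\label{thm: arbitrary}
Let $N$ be any nonempty set of positive integers, and for $n\in N$ let $k_n$ be
any integer in $[n\theta_0,n]$. Let $\alpha$ be the size of the design
$R=\{(n,k):n\in N,\ k_n\leq k\leq n\}$. Then there is an alternative $\mu$ on
$[\theta_0,1]$ such that
\begin{equation}
 \label{main1}
 \LR_\mu(n,k)\geq\frac{p(n,k)}{\alpha}\,\Lambda(n,k)
 \qquad\text{for all }(n,k)\in R.
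\end{equation}
In particular, with $u=\sqrt{2\ln\Lambda(n,k)}$,
\begin{equation}
 \label{main1b}
 \LR_\mu(n,k)\geq\frac{1}{\sqrt{8\pi}\,(1+u)\,\alpha}
 \qquad\text{for all }(n,k)\in R.
\end{equation}
\end{theorem}

The ratio $\Lambda/\LR_\mu$ is the price a Bayesian pays for naming the
alternative in advance. The ratio $\alpha/p$ is the price a frequentist pays for
looking more than once, known in physics as the trials factor.
\cite{bayer2020} relate two such quantities through Laplace approximations.
Theorem~\ref{thm: arbitrary} is an exact inequality between them: the first
price need never exceed the second, at all looks simultaneously.

The bound cannot be improved by a constant factor. For a single look, with $u$
fixed and $n\to\infty$, we have $p(n,k_n)/\alpha\to1$, whereas
$\LR_\mu\leq\Lambda$ for every $\mu$. In this limit
$\alpha\Lambda(n,k_n)\to e^{u^2/2}\Phi(-u)$, where $\Phi$ is the standard normal
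distribution function. Since this is of order $1/(1+u)$, the factor $1+u$ in
Equation~\eqref{main1b} is needed too.

\begin{remark}
Two-sided designs cost almost nothing extra. Suppose the upper and lower
boundaries have sizes $\alpha_+$ and $\alpha_-$, and mix their alternatives in
the proportion $\alpha_+:\alpha_-$. This gives Equation~\eqref{main1}, and its
mirror image, with $\alpha_++\alpha_-$ in place of $\alpha$. The two crossing
events are negatively correlated by the FKG inequality, so
$\alpha_++\alpha_-\leq-\ln(1-\alpha)$.
\end{remark}

\subsection{Convex designs}
\label{s: convex}

We call a design \emph{convex} if it consists of the outcomes outside an open
convex subset of the plane. For example, one may toss for as long as the count
stays strictly below a concave curve, or strictly between a concave upper curve
and a convex lower curve. The curves need not be smooth. For such designs the
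factor $1+u$ disappears.

\begin{theorem}
\label{thm: convex coin}
There is a constant $C$, depending only on $\theta_0$, such that for every
convex design $R$ of size $\alpha$ there is an alternative $\mu$ with
\[
 \LR_\mu(n,k)\geq\frac1{C\alpha}\qquad\text{for all }(n,k)\in R.
\]
\end{theorem}

Together with Equation~\eqref{Ville}, this determines the guaranteed likelihood
ratio of every convex design up to a constant. The answer depends on the design
only through $\alpha$, and it does not involve the sample size.

\subsection{Gaussian observations}
\label{s: Gaussian}

In the Gaussian model we can give an explicit constant, and allow several
parameters. Let $W$ be Brownian motion in $\R^d$ with drift $\theta$. The null
hypothesis is $\theta=0$, and
\[
 \LR_\theta(t,x)=\exp\bigl(\ip\theta x-\half\abs\theta^2t\bigr),\qquad
 \LR_\mu(t,x)=\int\LR_\theta(t,x)\,\mu(d\theta).
\]
A design is now a nonempty, relatively closed subset $R$ of
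$(0,\infty)\times\R^d$. Its size is the null probability that $(t,W_t)\in R$ for
some $t>0$, and it is convex if its complement in $(0,\infty)\times\R^d$ is
convex. Equation~\eqref{Ville} still holds.

\begin{theorem}
\label{thm: Gaussian}
For every convex design $R$ of size $\alpha$ there is an alternative $\mu$ with
\[
 \LR_\mu(t,x)\geq\frac{e^{-d/2}}{\alpha}\qquad\text{for all }(t,x)\in R.
\]
If $\alpha<e^{-d/2}$, one may take for $\mu$ the null distribution of
$W_\zeta/\zeta$ given rejection, where $\zeta=\sup\{t:(t,W_t)\in R\}$.
\end{theorem}

Table~\ref{t: compare} shows what this means for $d=1$. At each size listed, the
likelihood ratio guaranteed by \emph{every} convex design is several times the
largest one available at the threshold of a fixed-sample test.

\begin{table}[ht]
\caption{Likelihood ratios in the Gaussian model with $d=1$: the maximum at the
threshold $u$ of a one-sided fixed-sample test of size $\alpha$, the guarantee
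of Theorem~\ref{thm: Gaussian}, and Ville's upper bound.}
\begin{center}
\begin{tabular}{@{}cccc@{}}
\rule[-6pt]{0pt}{18pt}$\alpha$ & $e^{u^2/2}$ & $e^{-1/2}/\alpha$ & $1/\alpha$\\
\hline
\rule{0pt}{13pt}0.05 & 3.9 & 12.1 & 20\\
0.01 & 15.0 & 60.7 & 100\\
0.001 & 118 & 607 & 1,000\\
$\Phi(-5)$ & $2.7\times10^5$ & $2.1\times10^6$ & $3.5\times10^6$
\end{tabular}
\end{center}
\label{t: compare}
\end{table}

One might hope that a better choice of $\mu$ would remove the constant, or at
least its dependence on $d$. Neither is possible.

\begin{theorem}
\label{thm: lower}
For every $d\geq1$ there are convex designs $R$, of arbitrarily small size
$\alpha$, such that $\inf_R\LR_\mu<1.16^{-d}/\alpha$ for every alternative
$\mu$.
\end{theorem}

The best constant in dimension $d$ thus lies between $1.16^d$ and
$e^{d/2}<1.65^d$.

\subsection{Some consequences}
\label{s: consequences}

Theorem~\ref{thm: Gaussian} also determines the guaranteed likelihood ratio of
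designs that are not convex.

\begin{corollary}
\label{cor: all}
Let $R$ be any design in the Gaussian model, and let $\alpha^*$ be the infimum
of the sizes of the convex designs containing $R$. Then
\[
 \frac{e^{-d/2}}{\alpha^*}\leq\sup_\mu\,\inf_{z\in R}\LR_\mu(z)
 \leq\frac1{\alpha^*}.
\]
\end{corollary}

So, up to a constant, the gap between a significance level and a likelihood
ratio is the increase in size needed to make the design convex.

The explicit constant carries over to other data. Suppose that $V_n>0$ for
$n\geq1$, and that $\exp(\ip\theta{X_n}-\half\abs\theta^2V_n)$ is a
supermartingale starting from $1$ for every $\theta\in\R^d$. If $R$ is a convex
design of Gaussian size $\alpha$, then
\begin{equation}
 \label{subG}
 \Pr\bigl((V_n,X_n)\in R\text{ for some }n\geq1\bigr)\leq e^{d/2}\alpha.
\end{equation}
For a fair coin and $d=1$, there is moreover an alternative with
$\LR_\mu(n,k)\geq e^{-1/2}/\alpha$ whenever $(n,2k-n)\in R$.

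We can also treat all levels at once. Let $R_\beta$, $0<\beta<1$, be increasing
convex designs of sizes at most $\beta$. They define a sequential $p$-value
$p^*(z)=\inf\{\beta:z\in R_\beta\}$. Then a single alternative satisfies
\begin{equation}
 \label{all levels}
 \LR_\mu(z)\geq\frac1{2C\,p^*(z)\,\ell\,(\ell+1)},\qquad
 \ell=\log_2\frac1{p^*(z)},
\end{equation}
whenever $0<p^*(z)<\half$. Here $C$ is the constant of
Theorem~\ref{thm: convex coin} for coins, and $C=e^{d/2}$ in the Gaussian model.

\begin{remark}
The $c$-sigma rule of \cite{kager2024} tosses a fair coin at least $m$ times and
has no last look. Its size is $1$, so by Equation~\eqref{Ville} no alternative
guarantees a likelihood ratio above $1$. Once a last look is imposed, the
two-sided form of Theorem~\ref{thm: arbitrary} applies. We note that their
approximation $(1+c^2)/(c\sqrt m)$ for the mean likelihood ratio at stopping
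evaluates the ratio on the boundary. If the overshoot at toss $m$ is included,
the mean equals the probability of stopping under the uniform alternative, which
is exactly $1$. This does not affect their conclusion that large values are
unlikely.
\end{remark}

\section{Technical proofs}
\label{s: proofs}

We use two published inequalities. The first is due to \cite{zubkov2013}. If
$0<\theta<1$, $0\leq k\leq n$ and
$r=\operatorname{sgn}(k-n\theta)\sqrt{2nD(k/n,\theta)}$, then
\begin{equation}
 \label{ZS}
 P_\theta(S_n>k)\leq\Phi(-r)\leq P_\theta(S_n\geq k).
\end{equation}
(For $k=0$ and $k=n$ this follows from the elementary bound
$\Phi(-\abs r)\leq\half e^{-r^2/2}$.) In particular, for integer $k$,
\begin{equation}
 \label{median}
 P_\theta(S_n\geq k)\geq\half\ \text{ if }k\leq n\theta,\qquad
 P_\theta(S_n\leq k)\geq\half\ \text{ if }k\geq n\theta.
\end{equation}
Combining Equation~\eqref{ZS} with Chernoff's bound, we also have
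\begin{equation}
 \label{Chernoff}
 \max\bigl\{2P_\theta(S_n>k),\ P_\theta(S_n\geq k)\bigr\}
 \leq e^{-nD(k/n,\theta)}\qquad\text{if }k\geq n\theta.
\end{equation}
This last inequality is trivially true for $\theta=1$ as well.

The second is the FKG inequality \citep{fkg1971}. Let $Q$ be a strictly positive
probability measure on a finite distributive lattice, with
$Q(s\vee s')\,Q(s\wedge s')\geq Q(s)\,Q(s')$ for all $s,s'$. Then a
nondecreasing function and a nonincreasing function have nonpositive covariance
under $Q$.

\subsection{Proofs for Section~\ref{s: arbitrary}}

Suppose first that $N$ is finite. List its elements as $n_1,\dots,n_J$ in such a
way that the slopes $\theta_j=k_{n_j}/n_j$ are nondecreasing. Put
\[
 H_j=\{S_{n_j}\geq k_{n_j}\},\qquad A_j=\bigcap_{i<j}H_i^c,\qquad
 w_j=P(H_j\cap A_j).
\]
Then $\sum_jw_j=\alpha$, and we take $\mu=\alpha^{-1}\sum_jw_j\delta_{\theta_j}$.

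Fix $(n,k)\in R$, say with $n=n_i$, and let $F$ be either $\{S_n>k\}$ or
$\{S_n\geq k\}$. We claim that
\begin{equation}
 \label{claim}
 P(F\cap H_j\cap A_j)\leq2w_j\,P_{\theta_j}(F)\qquad\text{for }j\leq i.
\end{equation}
This is trivial if $w_j=0$. If $\theta_j=1$, then $k=n$, so $F$ is either empty
or has $P_{\theta_j}$-probability $1$, and the claim is again trivial.

In the remaining case, let $M=\max N$. Consider the paths $s=(s_1,\dots,s_M)$ of
the count which satisfy $s_{n_j}\geq k_{n_j}$. They form a distributive lattice
under coordinatewise maximum and minimum. The measure
$Q=P_{\theta_j}(\,\cdot\mid H_j)$ gives the path $s$ a weight proportional to
$(\theta_j/(1-\theta_j))^{s_M}$, so it satisfies the lattice condition with
equality. The density of $P(\,\cdot\mid H_j\cap A_j)$ with respect to $Q$ is
proportional to
\[
 1_{A_j}(s)\big/\LR_{\theta_j}(M,s_M).
\]
This is nonincreasing in $s$, because $\theta_j\geq\theta_0$, while $1_F$ is
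nondecreasing. By the FKG inequality,
\[
 P(F\mid H_j\cap A_j)\leq Q(F)\leq\frac{P_{\theta_j}(F)}{P_{\theta_j}(H_j)}.
\]
Under $P_{\theta_j}$ the mean of $S_{n_j}$ is the integer $k_{n_j}$. Hence
$P_{\theta_j}(H_j)\geq\half$ by Equation~\eqref{median}, and the claim follows.

Since $F\subset H_i$, the disjoint events $H_j\cap A_j$ with $j\leq i$ cover $F$.
For these $j$ we have $\theta_j\leq\theta_i\leq k/n$. Summing
Equation~\eqref{claim} for both choices of $F$, and using Equations
\eqref{Chernoff} and~\eqref{kernel}, we obtain
\[
 p(n,k)\leq\sum_{j\leq i}w_j\,e^{-nD(k/n,\theta_j)}
 \leq\frac{\alpha\,\LR_\mu(n,k)}{\Lambda(n,k)}.
\]
This is Equation~\eqref{main1}.

If $N$ is infinite, apply this to finite sets increasing to $N$. The
corresponding designs have sizes at most $\alpha$, and a subsequence of their
alternatives converges weakly on $[\theta_0,1]$. Since $\LR_\theta(n,k)$ is
continuous in $\theta$, the limit satisfies Equation~\eqref{main1}.

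Finally, $p(n,k)\geq\half\Phi(-u)$ by Equation~\eqref{ZS}. The standard bound
$\sqrt{2\pi}\,e^{u^2/2}\Phi(-u)\geq1/(1+u)$ now gives Equation~\eqref{main1b},
which completes the proof of Theorem~\ref{thm: arbitrary}.

\subsection{Proofs for Section~\ref{s: convex}}

Let $\tau$ be the first $n$ with $(n,S_n)\in R$, and write $Z=(\tau,S_\tau)$. For
an outcome $z=(n,k)$, let $\rho_z$ be the distribution of
\[
 \sin^2\bigl(\arcsin\sqrt{k/n}+\xi/\sqrt n\,\bigr),
\]
where $\xi$ is standard Cauchy. The measure
\[
 \nu=\alpha\,(\delta_0+\delta_{\theta_0}+\delta_1)+E[\rho_Z;\,\tau<\infty]
\]
has mass $4\alpha$, and we take $\mu=\nu/(4\alpha)$. Fix $z_0=(n_0,k_0)\in R$. We
must bound $K=\int\LR_\theta(z_0)\,\nu(d\theta)$ from below by a positive
constant that depends only on $\theta_0$. The construction is symmetric in heads
and tails, so we may assume that $\eta=k_0/n_0$ is at least $\theta_0$.

\paragraph{Reductions.}
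The atom at $\theta_0$ gives $K\geq\alpha$, so we may assume $\alpha<\half$. If
$\eta=1$, then $\alpha\geq\theta_0^{n_0}$ and the atom at $1$ gives $K\geq1$. We
therefore assume $\eta<1$.

By convexity, $z_0$ lies on the boundary of a closed half-plane $H$ all of whose
outcomes belong to $R$. If $H$ contained all $(n_0,k)$ with $k\leq k_0$, then
Equation~\eqref{median} would give $\alpha\geq\half$. Hence
\[
 H=\{(n,k):k-k_0\geq\gamma\,(n-n_0)\}
\]
for some real $\gamma$. Put $I=D(\eta,\theta_0)$ and $L=n_0I=\ln\Lambda(z_0)$. By
Equation~\eqref{ZS},
\[
 K\geq\alpha\geq P(S_{n_0}\geq k_0)\geq\Phi(-\sqrt{2L}\,).
\]
It thus suffices to treat $L\geq L_0$, for a constant $L_0\geq1$ that we choose
below in terms of $\theta_0$. In particular $\eta>\theta_0$.

We work under $P_\eta$, and write
\[
 Y_n=S_n-n\eta,\qquad v=\eta(1-\eta),\qquad s=\sqrt{n_0v},\qquad
 \lambda=\ln\frac{\eta\,(1-\theta_0)}{\theta_0\,(1-\eta)}.
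\]
Then $\ln\LR_\eta(n,S_n)=nI+\lambda Y_n$. Since $1\leq k_0\leq n_0-1$, we have
$s^2\geq\half$. As a function of $\eta\in(\theta_0,1)$, the ratio $\lambda^2v/I$
is continuous, with limits $2$ and $0$ at the endpoints. It is therefore bounded
by a constant $A=A(\theta_0)$, and
\begin{equation}
 \label{lambda s}
 \lambda s\leq\sqrt{AL}.
\end{equation}

\paragraph{Comparison with a linear boundary.}
Let $T$ be the first $n$ with $nI+\lambda Y_n\geq L$, which is finite
$P_\eta$-almost surely. One toss multiplies $\LR_\eta$ by at most $1/\theta_0$,
so
\begin{equation}
 \label{overshoot}
 \LR_\eta(n,S_n)\leq e^L/\theta_0\qquad\text{for }n\leq T.
\end{equation}
We show that $P_\eta(\tau\leq T)\geq1/75$ if $L_0$ is large enough.

With $\gamma'=\eta-I/\lambda$, the definition of $T$ gives
$S_T-k_0\geq\gamma'(T-n_0)$. Hence $(T,S_T)\in H$, and so $\tau\leq T$, whenever
$(\gamma'-\gamma)(T-n_0)\geq0$. It is therefore enough to bound both
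$P_\eta(T\leq n_0)$ and $P_\eta(T\geq n_0)$ from below. The first is at least
$P_\eta(Y_{n_0}\geq0)\geq\half$.

For the second, note that $E_\eta Y_{n_0}^4\leq3s^4+s^2\leq5s^4$. H\"older's
inequality gives $E_\eta\abs{Y_{n_0}}\geq s/\sqrt5$. Since $Y_{n_0}$ has mean
zero, the Cauchy--Schwarz inequality yields
\[
 \frac{s}{2\sqrt5}\leq E_\eta Y_{n_0}^-
 \leq\frac s{10}+s\,P_\eta(Y_{n_0}\leq-s/10)^{1/2}.
\]
Thus $P_\eta(Y_{n_0}\leq-s/10)\geq1/70$. If this event occurs and $T<n_0$, then
the centered random walk $U_j=Y_{n_0-j}-Y_{n_0}$ satisfies
$U_j\geq s/10+jI/\lambda$ at $j=n_0-T$. Let $\varepsilon=L^{-1/3}$. Then either
$U_j\geq s/10$ for some $j\leq\varepsilon n_0$, or
$U_j\geq\varepsilon L/\lambda$ for some $j\leq n_0$. By Kolmogorov's maximal
inequality and Equation~\eqref{lambda s}, this has probability at most
$100\varepsilon+A/(\varepsilon^2L)$. Hence
\[
 P_\eta(T\geq n_0)\geq\frac1{70}-(100+A)\,L^{-1/3}.
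\]
We choose $L_0\geq\max\{1,900A\}$ so large that the right-hand side is at least
$1/75$ for $L\geq L_0$.

Now let $G$ be the event that
\[
 \tau\leq T,\qquad\max_{n\leq2n_0}\abs{Y_n}\leq30s,\qquad
 \max_{n\leq n_0/L}\abs{Y_n}\leq30s/\sqrt L.
\]
By Kolmogorov's inequality, $P_\eta(G)\geq1/75-3/900=1/100$. On $G$ we have
$2n_0I+\lambda Y_{2n_0}\geq2L-30\sqrt{AL}\geq L$, and so $\tau\leq T\leq2n_0$.

\paragraph{The likelihood ratio on $G$.}
Put $f(z)=\int\LR_\theta(z_0)\,\rho_z(d\theta)$. A change of measure gives
\begin{equation}
 \label{change}
 K\geq E[1+f(Z);\,\tau<\infty]
 \geq E_\eta\Bigl[\frac{1+f(Z)}{\LR_\eta(Z)};\,G\Bigr].
\end{equation}
It remains to bound this fraction from below on $G$. If $\tau\leq n_0/L$, then
$\ln\LR_\eta(Z)\leq1+30\sqrt A$, which suffices. So suppose that $q=n_0/\tau$
lies in $[\half,L)$.

Let $\phi=\arcsin\sqrt\eta$ and $\delta=1/(4\sqrt{n_0})$, and suppose
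$\abs{\psi-\phi}\leq\delta$. Since $\sin2\phi=2\sqrt v\geq\sqrt{2/n_0}$, we have
$\sin2\psi\geq\delta$. For $\theta=\sin^2\psi$ it follows that
\[
 \abs{\eta-\theta}=\abs{\sin(\phi-\psi)\sin(\phi+\psi)}
 \leq\delta\,(\sin2\psi+\delta)\leq2\delta\sin2\psi.
\]
Therefore $D(\eta,\theta)\leq(\eta-\theta)^2/(\theta(1-\theta))\leq16\delta^2=1/n_0$.
By Equation~\eqref{kernel}, $\LR_\theta(z_0)\geq e^{L-1}$ for all such $\psi$.

Next let $\hat\phi=\arcsin\sqrt{S_\tau/\tau}$. Since
$\sin(\hat\phi+\phi)\geq\min\{\sin\phi,\cos\phi\}\geq\sqrt v$, the same
trigonometric identity gives
\[
 \abs{\hat\phi-\phi}\leq\frac\pi2\,\frac{\abs{Y_\tau}}{\tau\sqrt v}
 \leq\frac{48q}{\sqrt{n_0}}.
\]
Thus $\sqrt\tau\,\abs{\psi-\hat\phi}\leq49\sqrt q$ whenever
$\abs{\psi-\phi}\leq\delta$. On this interval of values of $\psi$, the Cauchy
density with center $\hat\phi$ and scale $1/\sqrt\tau$ is at least
$\sqrt\tau/(2403\pi q)$. The interval has length $1/(2\sqrt{n_0})$, so
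\[
 f(Z)\geq c\,q^{-3/2}e^L
\]
with an absolute constant $c>0$.

If $q\leq2$, Equation~\eqref{overshoot} shows that the fraction in
Equation~\eqref{change} is at least $2^{-3/2}c\,\theta_0$. If $2<q<L$, then
$\ln\LR_\eta(Z)\leq L/2+30\sqrt{AL}$, and the fraction is at least
\[
 c\,\inf_{L\geq1}L^{-3/2}\exp\bigl(L/2-30\sqrt{AL}\,\bigr)>0.
\]
All these bounds depend only on $\theta_0$, and Theorem~\ref{thm: convex coin}
follows.

\subsection{Proofs for Section~\ref{s: Gaussian}}

We begin with Theorem~\ref{thm: Gaussian}. If $\alpha\geq e^{-d/2}$, the point
mass at $0$ will do, so assume $\alpha<e^{-d/2}$.

Under the null hypothesis, $B_r=rW_{1/r}$ with $B_0=0$ is again a standard
Brownian motion. Let
\[
 \sigma=\inf\{r>0:(1/r,B_r/r)\in R\}.
\]
This is a stopping time for the right-continuous filtration of $B$, and
$P(\sigma<\infty)=\alpha$. By Blumenthal's zero-one law, $\sigma>0$ almost
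surely. On $\{\sigma<\infty\}$ we have $\sigma=1/\zeta$ and
$B_\sigma=W_\zeta/\zeta$. So for $(t_0,x_0)\in R$ we must show that
\[
 K=E[\LR_{B_\sigma}(t_0,x_0);\,\sigma<\infty]\geq e^{-d/2}.
\]
By Brownian scaling we may take $t_0=1$.

The point $(1,x_0)$ lies on the boundary of a closed half-space whose part in
$t>0$ is contained in $R$. This half-space is hit with probability less than
$1$, so it has the form
\[
 \{(t,x):\ip vx\geq a+\gamma t\},\qquad\abs v=1,\quad a>0,\quad\gamma>0.
\]
It is hit with probability $e^{-2a\gamma}\leq\alpha<e^{-1/2}$. Hence
$u=\ip v{x_0}=a+\gamma$ satisfies $u^2\geq4a\gamma>1$.

Write $X=\ip vB$, and use $\perp$ for components orthogonal to $v$. In inverted
time the half-space is $\{X_r\geq\gamma+ar\}$, so
\[
 \sigma\leq\sigma'=\inf\{r:X_r=\gamma+ar\}.
\]
Let $g=\max\{a,\gamma\}$ and $m=a+g$. Let $Q$ be the law under which $X$ has
drift $m$ and $B^\perp$ has no drift. Under $Q$, the time $\sigma'$ is the first
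passage time to level $\gamma$ of a Brownian motion with drift $g$. It has
moments of all orders, mean $\gamma/g\leq1$ and variance $\gamma/g^3$.

By Girsanov's theorem and Jensen's inequality,
\[
 \ln K\geq E_Q\Bigl[uX_\sigma-\half X_\sigma^2
 +\ip{x_0^\perp}{B^\perp_\sigma}-\half\abs{B_\sigma^\perp}^2
 -mX_\sigma+\half m^2\sigma\Bigr].
\]
Wald's identities give $E_QX_\sigma=mE_Q\sigma$, $E_QB^\perp_\sigma=0$ and
$E_Q\abs{B^\perp_\sigma}^2=(d-1)E_Q\sigma\leq d-1$. Therefore
\[
 2\ln K\geq J(\sigma)-(d-1),\qquad\text{where}\quad
 J(\sigma)=E_Q\bigl[(2u-m)X_\sigma-X_\sigma^2\bigr].
\]
It remains to prove that $J(\sigma)\geq-1$. We do so by comparing $\sigma$ with
$\sigma'$.

Since $X_{\sigma'}=\gamma+a\sigma'$ has mean $m\gamma/g$ and variance
$a^2\gamma/g^3$, we find
\[
 J(\sigma')=\begin{cases}
 -\gamma/a&\text{if }\gamma\leq a,\\
 -a^2/\gamma^2&\text{if }\gamma>a.
 \end{cases}
\]
Put $\Delta=(\gamma+a\sigma-X_\sigma)/g\geq0$. By the strong Markov property,
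given the path up to time $\sigma$, the variable $X_{\sigma'}$ has mean
$X_\sigma+m\Delta$ and variance $a^2\Delta/g^2$. Dropping the variance term,
which has the favorable sign, we obtain
\begin{equation}
 \label{J diff}
 J(\sigma)-J(\sigma')\geq E_Q\bigl[m\Delta\,(2X_\sigma+m\Delta-2u+m)\bigr].
\end{equation}

If $\gamma\leq a$, then $m=2a$ and the expression in parentheses equals
$2a\sigma\geq0$. Hence $J(\sigma)\geq-\gamma/a\geq-1$.

If $\gamma>a$, then $m=u$ and the expression in parentheses equals
\[
 \bigl((\gamma-a)X_\sigma+ua\sigma\bigr)/\gamma.
\]
Let $y=X_\sigma^-$. The expression is negative only if $y>0$ and
$a\sigma<(\gamma-a)y/u$, and in that case $\Delta\leq1+2y/u$. So the right-hand
side of Equation~\eqref{J diff} is at least
\[
 -\frac{u\,(\gamma-a)}{\gamma}\,E_Q\bigl[y+2y^2/u\bigr].
\]
Maximizing $ye^{-2uy}$ and $y^2e^{-2uy}$ over $y\geq0$, and using $u>1$, we get
\[
 y+\frac{2y^2}u\leq\Bigl(\frac1{2eu}+\frac2{e^2u^3}\Bigr)e^{-2uX_\sigma}
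 \leq\frac1u\,e^{-2uX_\sigma}.
\]
The process $e^{-2uX_r}$ is a positive $Q$-martingale, so
$E_Q[y+2y^2/u]\leq1/u\leq1/\gamma$. We conclude that
\[
 J(\sigma)\geq-\frac{a^2}{\gamma^2}-\frac{(\gamma+a)(\gamma-a)}{\gamma^2}=-1.
\]
This completes the proof of Theorem~\ref{thm: Gaussian}.

We turn to Theorem~\ref{thm: lower}. Fix $h=2.3$ and an integer $N\geq2$, and
let $u$ be large. For $j\in\{1,\dots,N\}^d$ put $\theta_j=ue_1+hj$, where $e_1$
is the first unit vector, and let
\[
 R=\bigl\{z:\LR_{\theta_j}(z)\geq e^{u^2/2}\text{ for some }j\bigr\}.
\]
The complement of $R$ is an intersection of open half-spaces, so $R$ is a convex
design. It contains the points $z_j=(t_j,t_j\theta_j)$, where
$t_j=u^2/\abs{\theta_j}^2$ tends to $1$ as $u\to\infty$. At these points,
\[
 \LR_\theta(z_j)=e^{u^2/2}\exp\bigl(-\half t_j\abs{\theta-\theta_j}^2\bigr).
\]
By Poisson summation, $\sum_{i\in\mathbb Z}e^{-t(y-hi)^2/2}$ has positive Fourier
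coefficients as a function of $y$, so it is maximal at $y=0$. We use this with
$t=\min_jt_j$ in each coordinate, and average over $j$. Uniformly in $\mu$, this
gives
\begin{equation}
 \label{packing}
 \min_j\LR_\mu(z_j)\leq e^{u^2/2}\bigl((\Theta/N)^d+o(1)\bigr),\qquad
 \Theta=\sum_{i\in\mathbb Z}e^{-h^2i^2/2}<1.143.
\end{equation}

To bound the size, let $\tau_j$ be the first time at which
$\LR_{\theta_j}(t,W_t)=e^{u^2/2}$. Suppose $\tau_j$ is finite and is the smallest
of these times. Then $\theta_j$ has the largest likelihood among the $\theta_i$
at time $\tau_j$, so $W_{\tau_j}/\tau_j$ lies in the closed Voronoi cell $V_j$ of
$\theta_j$. A change of measure gives
\[
 \alpha\leq e^{-u^2/2}\sum_jP_{\theta_j}\bigl(W_{\tau_j}/\tau_j\in V_j\bigr).
\]
Under $P_{\theta_j}$, the time $\tau_j$ has mean $t_j\to1$ and variance
$4u^2/\abs{\theta_j}^4\to0$. Hence $W_{\tau_j}/\tau_j-\theta_j$ converges in
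distribution to a standard normal vector. The sets $V_j-\theta_j$ do not depend
on $u$. They are products of copies of $[-h/2,h/2]$, with a half-line in each
coordinate where $j$ equals $1$ or $N$. With $\kappa=2\Phi(h/2)-1<0.75$, it
follows that
\[
 \alpha\leq e^{-u^2/2}\bigl(((N-1)\kappa+1)^d+o(1)\bigr).
\]
We multiply this by Equation~\eqref{packing}. Since
$\Theta\kappa<0.858<1/1.16$, Theorem~\ref{thm: lower} follows by taking first $N$
and then $u$ large.

\subsection{Proofs for Section~\ref{s: consequences}}

The lower bound in Corollary~\ref{cor: all} follows by applying
Theorem~\ref{thm: Gaussian} to the convex designs containing $R$. For the upper
bound, suppose $\LR_\mu\geq K>0$ on $R$. The function $\LR_\mu$ is finite,
continuous and convex on $(0,\infty)\times\R^d$. Hence $\{\LR_\mu\geq K\}$ is a
convex design containing $R$. Its size is at most $1/K$ by Ville's inequality,
so $K\leq1/\alpha^*$.

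For Equation~\eqref{subG}, take $\mu$ from Theorem~\ref{thm: Gaussian} and apply
Ville's inequality to the supermartingale $\LR_\mu(V_n,X_n)$. For the fair coin,
map the drift $\lambda$ to the success probability
$\theta=e^\lambda/(2\cosh\lambda)$. The likelihood ratio of the coin is then
\[
 e^{\lambda(2k-n)}(\cosh\lambda)^{-n}\geq e^{\lambda(2k-n)-\lambda^2n/2},
\]
so the image of $\mu$ under this map has the stated property.

Finally, let $\mu_i$ be the alternative that Theorem~\ref{thm: convex coin}
or~\ref{thm: Gaussian} provides for $R_{2^{-i}}$, and put
$\mu=\sum_{i\geq1}\mu_i/(i(i+1))$. If $2^{-i-1}\leq p^*(z)<2^{-i}$, then
$z\in R_{2^{-i}}$, and so $\LR_\mu(z)\geq2^i/(C\,i(i+1))$. This implies
Equation~\eqref{all levels}.

\section{Discussion and conclusion}
\label{s: discussion}

The low ceiling on the evidential value of a fixed-sample $p$-value is a
property of the design. A single look loses a factor of order $u$ relative to
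$1/\alpha$. Theorem~\ref{thm: arbitrary} shows that no one-sided boundary,
however irregular, loses more than a factor of that order at an outcome with the
same $u$. Convex designs avoid the loss altogether. Up to a constant factor in
the size, each of them can be replaced by a likelihood ratio test, for one
alternative fixed in advance, that rejects at least as early on every sample
path.

This does not justify reading a nominal $p$-value as evidence. Our bounds
involve the true size of the whole design, which equals $1$ for someone who
tosses until a $c$-sigma deviation appears. Moreover, the alternative we
construct is determined by the design, and a researcher may find it implausible.
For another alternative the likelihood ratio can be far smaller, as the examples
of \cite{kager2024} show. What the theorems do provide is an explicit
alternative for which a rejection is strong evidence, and whose plausibility can
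be judged before any data are collected.

Some questions remain. We have not tried to optimize the constant in
Theorem~\ref{thm: convex coin}, and for Brownian motion in one dimension we only
know that the best constant lies between $1.16$ and $\sqrt e$. It would also be
of interest to know whether similar converses hold when the null hypothesis
contains nuisance parameters.

\end{document}
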